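# Sharp Imbalance Bounds for Matching on Balancing Scores Beyond Gaussian Covariates

Claude

*Autonomous unpublished manuscript*

## Abstract

Matching on a low-dimensional balancing score relies on approximate balance in the score carrying over to the covariates. For the Wasserstein distance, the existing guarantee requires Gaussian covariates and a linear score. We prove a guarantee for every log-concave covariate distribution: imbalance $r$ in a standardised $d$-dimensional linear score implies imbalance $O(\sqrt{dr})$ in the covariates, however many there are. The bound holds before and after matching, becomes linear under a caliper, and is optimal up to a universal factor. We also give a linear bound that contains the Gaussian one with its exact constant, and bounds for deeper network layers, mixtures and non-balancing scores.

## 1 INTRODUCTION

In an observational study, treated and control subjects usually differ before the treatment is given. Matching corrects for this by comparing subjects with similar covariates. When covariates are numerous, similar subjects are rare, so one matches on a low-dimensional summary. If the summary is a *balancing score*, exact balance in it gives exact balance in the covariates (Rosenbaum and Rubin, 1983).

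Balance is never exact in practice, and one needs to know how much covariate imbalance can remain when the score imbalance is small. Clivio et al. (2022) answered this question in order to justify *neural score matching*, which matches on the first layer of a neural propensity model. Their Proposition 6 states that if $X$ is Gaussian with covariance $\Sigma\succ0$, $W$ has full row rank and $WX$ is a balancing score, then

$$\mathrm{Wass}\big(P(X|T=1),P(X|T=0)\big)\le \|W_\Sigma^+\|\;\mathrm{Wass}\big(P(WX|T=1),P(WX|T=0)\big),\tag{1}$$

where $W_\Sigma^+=\Sigma W^\top(W\Sigma W^\top)^{-1}$. The proof uses the fact that the conditional distributions of a Gaussian vector are translates of one another. This property is generally lost when covariates are bounded, skewed or truncated by eligibility criteria. The authors note that the assumption is strong, particularly after matching.

In this work, we bound imbalance without this property. We make three contributions.

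(a) For all log-concave covariates, we bound the Wasserstein imbalance in $X$ by the Wasserstein imbalance of any order in a linear score, with no dependence on the number of covariates (Proposition 1). A matching lower bound shows that the dependence on the score imbalance, the score dimension and the size of the weights is optimal (Proposition 2).

(b) We extend the linear bound (1) to a class of non-Gaussian distributions, with a constant equal to $\|W_\Sigma^+\|$ in the Gaussian case (Proposition 3).

(c) We derive bounds for deeper layers and mixtures, for non-balancing scores, and for the bias of matching in finite samples (Propositions 4 to 6).

## 2 BALANCE IN CAUSAL INFERENCE

### 2.1 Problem Setup

Let $X\in\mathbb R^D$ be covariates with distribution $\mu$ and covariance $\Sigma$. Let $T\in\{0,1\}$ be the treatment, $Y(0),Y(1)$ the potential outcomes, and $Y=Y(T)$. We write

$$e(x)=P(T=1|X=x),\qquad \pi=P(T=1),\qquad \pi_*=\min(\pi,1-\pi),\qquad P_t=P(X|T=t).$$

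We assume ignorability, $(Y(0),Y(1))\perp\!\!\!\perp T\mid X$, and overlap, $0<e<1$.

A *score* is a measurable map $b:\mathbb R^D\to\mathbb R^d$. We set $B=b(X)$, and denote by $Q^b$ the distribution of $b(X)$ when $X\sim Q$. The score is *balancing* if $X\perp\!\!\!\perp T\mid B$, or equivalently if $e(X)$ is a function of $B$ (Rosenbaum and Rubin, 1983).

A *standardised linear score* has the form

$$b(x)=(W\Sigma W^\top)^{-1/2}W(x-\mathbb EX),\qquad W\Sigma W^\top\succ0.$$

It carries the same information as $Wx$, and $B$ has mean zero and identity covariance.

Throughout, $|\cdot|$ is the Euclidean norm and $\|\cdot\|$ the operator norm. The letters $C,c$ denote positive universal constants whose values may change between occurrences.

### 2.2 Key Concepts

For $q\in[1,\infty]$, $\mathrm{Wass}_q(Q,Q')$ is the least value of $\|V-V'\|_{L^q}$ over couplings $V\sim Q$, $V'\sim Q'$. The distance $\mathrm{Wass}=\mathrm{Wass}_1$ is also the supremum of $\int f\,d(Q-Q')$ over 1-Lipschitz $f$. The linear maximum mean discrepancy, $\mathrm{MMD}$, is the distance between the means, so $\mathrm{MMD}\le\mathrm{Wass}$. We use the exponent

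$$\alpha=\frac q{q+1}\in[\tfrac12,1],\qquad\text{with }\alpha=1\text{ for }q=\infty.$$

The following notion lets us treat the populations before and after matching together.

**Definition 1.** A probability distribution $Q$ is a *$b$-weighting with bound $\Lambda$* if $dQ=h(b(x))\,d\mu$ for some function $0\le h\le\Lambda$.

If $b$ is balancing, then $P_1$ and $P_0$ are $b$-weightings with bounds $1/\pi$ and $1/(1-\pi)$. Matching on $b$ reweights each group by a function of $b$, so it again produces $b$-weightings when its weights are bounded. Given two $b$-weightings, we write $\Lambda_-\le\Lambda_+$ for the smaller and the larger of their bounds.

A distribution is *log-concave* if, on the affine hull of its support, it has a density $\exp(-V)$ with $V$ convex and possibly infinite. Examples include Gaussians, uniform distributions on convex bodies, and products of exponential, logistic or Laplace distributions. The class is closed under linear maps and restriction to convex sets.

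The *Poincaré constant* $\sigma^2$ of $\mu$ is the least number such that $\mathrm{Var}_\mu f\le\sigma^2\int|\nabla f|^2d\mu$ for all Lipschitz $f$. It is finite when $\mu$ is log-concave (Bobkov, 1999). The recent proofs of the Kannan–Lovász–Simonovits conjecture (Bizeul et al., 2026, Theorem 1.1, building on work of Song and Zhang; see also Balasubramanian and Kasiviswanathan, 2026) show that every log-concave $\mu$ satisfies

$$\sigma^2\le C\|\Sigma\|.\tag{2}$$

Our Propositions are stated in terms of $\sigma$, and their proofs do not use (2). The earlier bound of Klartag (2023) gives (2) with an extra factor $\log D$.

## 3 RELATED WORK

The closest work is Clivio et al. (2022), whose results we number as in their arXiv version. Besides (1), they prove a linear MMD bound for elliptical covariates, and versions of both bounds for non-balancing scores (their Proposition 7). Their Proposition 5 shows that imbalance in a function $f(X)$ equals imbalance in

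$$g(\beta)=\mathbb E[f(X)\mid B=\beta].\tag{3}$$

We start from this identity. Clivio et al. (2024) extend it to general weighting problems and control the error from non-balancing scores. Their bound is expressed through the class of functions (3), whose regularity is the subject of the present paper. Clivio et al. (2026) study the different question of choosing representations under weak overlap.

Analyses of matching bias commonly assume that the regression function is smooth in the variables being matched (Abadie and Imbens, 2006; Zeng et al., 2026). When these variables form a score, this is an assumption on $g$. We derive the regularity of $g$ from that of $f$. Dolera and Mainini (2020) give conditions under which probability kernels are Lipschitz in Wasserstein distance. Proposition 2 shows that no uniform Lipschitz estimate holds in our setting. We know of no earlier counterpart of (1) for general log-concave covariates.

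Our proofs borrow three ideas from convex geometry and optimal transport:

- We compare conditional distributions by the displacement interpolation of McCann (1997), as in the transport proof of the Prékopa–Leindler inequality. Eldan and Klartag (2014) obtained related Wasserstein estimates between convex bodies from the volume of their Minkowski average.
- We turn a Poincaré inequality into a transport bound through the Hamilton–Jacobi equation, following Bobkov et al. (2001) and Liu (2020).
- We compare translations of a log-concave density with dilations. This is a standard way to bound perimeter-type quantities; see Eskenazis et al. (2026) for recent results on these.

## 4 SHARP IMBALANCE BOUNDS

Imbalance in a Lipschitz score is always at most its Lipschitz constant times the imbalance in $X$. This section concerns the reverse direction.

### 4.1 Bounds For Log-Concave Covariates

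Our main result assumes log-concavity of the original covariate distribution only. It requires no smoothness of the density, the propensity score or the weights.

**Proposition 1.** *Let $X$ be log-concave and $b$ a standardised linear score of dimension $d$. For any two $b$-weightings $Q_1,Q_0$ and any $q\in[1,\infty]$,*

$$\mathrm{Wass}(Q_1,Q_0)\le C\sigma\Big(1+\log\frac{\Lambda_+}{\Lambda_-}\Big)\Big(\Lambda_-\,d\;\mathrm{Wass}_q(Q_1^b,Q_0^b)\Big)^{\alpha}.$$

*Proof:* Given in Appendix A.3. □

For $q=1$ this is a square-root bound. For $q=\infty$, which corresponds to matching within a caliper, it is linear. The larger weight bound enters only through its logarithm. This matters when matching with replacement, where the treated group keeps the bound $1/\pi$ but some controls may receive large weights.

For the original groups, the weight bounds hold automatically.

**Corollary 1.1.** *If $X$ is log-concave and the standardised linear score $b$ is balancing, then*

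$$\mathrm{MMD}(P_1,P_0)\le\mathrm{Wass}(P_1,P_0)\le C\,\|\Sigma\|^{1/2}\,\log\frac1{\pi_*}\;\Big(d\;\mathrm{Wass}_q(P_1^b,P_0^b)\Big)^{\alpha}.$$

*Proof:* Given in Appendix A.3. □

The number of covariates disappears because of an estimate on conditional distributions. If $p$ is the density of $B$, we show in Lemma 4 that

$$\mathrm{Wass}_2\big(P(X|B=\beta),\,\mu\big)\le C\sigma\Big(d+\log\frac{\sup p}{p(\beta)}\Big).$$

We deduce that, for bounded Lipschitz $f$, the oscillation of $g$ over a ball of radius $\epsilon$ around $B$ has mean $O(d\epsilon)$, even though $g$ may be arbitrarily steep.

The next result shows that the bound is attained for all parameters simultaneously, even if one only wishes to control covariate means.

**Proposition 2.** *Let $d\ge1$, $q\in[1,\infty]$, $2\le\Lambda_-\le\Lambda_+$ and $0<r\le1/(\Lambda_-d)$. There exist a log-concave $X\in\mathbb R^{d+1}$ with $\sigma\le3$ and $\Sigma\succeq I/2$, a standardised linear score of dimension $d$, and $b$-weightings $Q_1,Q_0$ with bounds $\Lambda_+,\Lambda_-$ such that*

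$$\mathrm{Wass}_q(Q_1^b,Q_0^b)\le r,\qquad \mathrm{MMD}(Q_1,Q_0)\ge\frac1{80}\Big(1+\log\frac{\Lambda_+}{\Lambda_-}\Big)(\Lambda_-d\,r)^\alpha.$$

*If $\Lambda_-=2$ and $\Lambda_+=1/\pi$ for some $\pi\le1/2$, one can take $Q_t=P_t$ for a treatment with $P(T=1)=\pi$ and $\pi^2\le e\le(1+\pi)/2$, for which $b$ is balancing.*

*Proof:* Given in Appendix A.4. □

In particular, (1) cannot hold for all log-concave covariates, even up to a constant factor. It already fails with two covariates and a propensity score between $1/4$ and $3/4$.

### 4.2 Linear Bounds

A linear bound does hold if the covariates are strongly log-concave and the score has a smooth log-density. Smoothness is needed only in the $d$-dimensional score space.

**Proposition 3.** *Let $b(x)=Wx$ with $W$ of full row rank. Assume that $X$ has density $\exp(-V)$, where $V(x)-\frac12x^\top S^{-1}x$ is convex for some $S\succ0$. Assume that $WX$ has density $\exp(-U)$, where $U$ is finite and $\frac12\beta^\top H\beta-U(\beta)$ is convex for some symmetric $H$. Then, for any two $b$-weightings,*

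$$\mathrm{Wass}(Q_1,Q_0)\le\Big(\|W_S^+\|+\sqrt{\|S\|\,\|H-(WSW^\top)^{-1}\|}\Big)\,\mathrm{Wass}(Q_1^b,Q_0^b).$$

*Proof:* Given in Appendix A.5. □

For Gaussian $X$, take $S=\Sigma$ and $H=(W\Sigma W^\top)^{-1}$. The square root vanishes and we recover (1) exactly.

### 4.3 Bounds For Deeper Layers And Mixtures

We now relax both the linearity of the score and the log-concavity of the covariates. Let $\mathrm{Wass}^{(M)}(Q,Q')$ be the supremum of $\int f\,d(Q-Q')$ over 1-Lipschitz $f$ with values in $[0,M]$. This is the relevant distance for bounded outcomes.

**Proposition 4.** *Let $\mu=\sum_ja_j\mu^j$ be a finite or countable mixture of log-concave distributions with Poincaré constants $\sigma_j^2$. Assume that, under each $\mu^j$, the score $b$ agrees almost surely with an affine map and has covariance at least $\rho_j^2I$, where $\rho_j>0$. For $M>0$, $q\in[1,\infty]$ and two $b$-weightings, set*

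$$K_M=\sum_ja_j\frac{1+\sigma_j/M}{\rho_j},\qquad \tau_M=\Big(\Lambda_+\,d\,K_M\,\mathrm{Wass}_q(Q_1^b,Q_0^b)\Big)^\alpha,$$

*and assume $K_M<\infty$. Then*

$$\mathrm{Wass}^{(M)}(Q_1,Q_0)\le CM\tau_M.$$

*If $\mu$ is itself log-concave, then also $\mathrm{Wass}(Q_1,Q_0)\le C\sigma\tau_\sigma\log(2+\Lambda_+/\tau_\sigma)$.*

*Proof:* Given in Appendix A.6. □

The components may lie on different affine subspaces. The result thus covers categorical covariates, provided that within each category the other covariates are log-concave and the score is non-degenerate.

It also covers hidden layers of (leaky) ReLU networks. Let $X$ have a log-concave density. The activation regions are finitely many convex polyhedra, on each of which $b$ is affine, and we take $\mu^j$ to be $\mu$ conditioned on region $j$. If the Jacobian of $b$ has rank $d$ on each region, then $K_M<\infty$.

The number of covariates again plays no role. The numbers $a_j,\rho_j$ depend on $X$ only through the distribution of the first layer. Moreover, $\sigma_j\le C\|\Sigma\|^{1/2}\log(2/a_j)$, by (2) and the exponential tails of linear functions of $X$.

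### 4.4 Bounds For Non-Balancing Scores

A learned score is rarely exactly balancing. Proposition 7 of Clivio et al. (2022) accounts for this by adding to (1) the term

$$\mathcal E=\sum_{t\in\{0,1\}}\mathbb E\Big[\mathrm{Wass}\big(P(X|B,T=t),P(X|B)\big)\,\Big|\,T=t\Big].$$

The same term suffices for log-concave covariates. By the Cauchy–Schwarz argument of Clivio et al. (2024), it can also be replaced by the error of any propensity model built on the score.

**Proposition 5.** *Let $X$ be log-concave, $b$ any standardised linear score, and $\hat e:\mathbb R^d\to[0,1]$ measurable. For every $q\in[1,\infty]$,*

$$\mathrm{Wass}(P_1,P_0)\le C\sigma\log\frac1{\pi_*}\,\Big(d\;\mathrm{Wass}_q(P_1^b,P_0^b)\Big)^\alpha+\min\Big\{\mathcal E,\ \frac{\sigma\,\|e(X)-\hat e(B)\|_{L^2}}{\pi(1-\pi)}\Big\}.$$

*Proof:* Given in Appendix A.7. □

### 4.5 Bounds In Finite Samples

Consider $N$ independent subjects and a fixed score. A matching procedure uses $\mathcal S=(T_i,B_i)_{i\le N}$ to produce weights $w_{ij}\ge0$, which vanish unless $T_i=1$ and $T_j=0$. Suppose that $\sum_jw_{ij}\le1$ and $\sum_iw_{ij}\le K$ for a constant $K\ge1$. The choice $K=N$ is always valid.

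Using $\frac1N\sum_{i,j} w_{ij}(Y_i-Y_j)$ to estimate $\frac1N\sum_{i,j} w_{ij}(Y_i(1)-Y_i(0))$ incurs the error

$$\mathrm{Err}=\frac1N\sum_{i,j}w_{ij}\big(Y_i(0)-Y_j(0)\big).$$

Let $r_q=\big(\mathbb E\frac1N\sum_{i,j} w_{ij}|B_i-B_j|^q\big)^{1/q}$ for finite $q$, and let $r_\infty$ be any fixed caliper that the procedure respects.

**Proposition 6.** *Let $X$ be log-concave and $b$ a standardised linear balancing score. If $x\mapsto\mathbb E[Y(0)|X=x]$ is 1-Lipschitz, then for every $q\in[1,\infty]$,*

$$\mathbb E\,\big|\mathbb E[\mathrm{Err}\mid\mathcal S]\big|\le C\sigma(1+\log K)(d\,r_q)^\alpha.$$

*Proof:* Given in Appendix A.7. □

For example, matching without replacement within a caliper $\epsilon$ has mean absolute conditional bias at most $C\sigma d\epsilon$, although the outcome may depend on all $D$ covariates.

## 5 DISCUSSION AND CONCLUSION

We have determined, up to a universal factor, how much covariate imbalance can remain when a linear score of log-concave covariates is nearly balanced. The answer depends on the dimension of the score and not on the number of covariates. The worst-case exponent rises from $1/2$ to $1$ as one passes from controlling the average distance between matches to controlling the largest one, which gives a reason to use calipers.

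Three limitations remain. 1) We have not computed the universal constants, so apart from Proposition 3 the upper bounds give rates and not numerical certificates. 2) We do not claim that Proposition 4 is sharp, and $K_M$ can be large for networks with many small activation regions. 3) Proposition 1 excludes heavy tails, so it does not subsume the linear MMD bound of Clivio et al. (2022) for elliptical distributions.

Natural next steps are to estimate $K_M$ and penalise it during training, and to find the sharp bound for heavy-tailed covariates.

## A PROOFS OF THEORETICAL RESULTS

### A.1 Preliminaries

In Appendices A.1 to A.3, $\mu$ is log-concave and $b$ is a standardised linear score. After restricting to the affine hull of the support, we may assume that $\mu$ has a density on $\mathbb R^D$.

We use the affine coordinates $x=(\beta,y)$, where $\beta=b(x)$ and $y$ is the orthogonal projection of $x$ on $\ker W$. Let $\varphi$ be the density in these coordinates, chosen to be log-concave and positive exactly on an open convex set. By Prékopa's theorem, the density $p(\beta)=\int\varphi(\beta,y)\,dy$ of $B$ is log-concave. It is bounded, and positive exactly on an open convex set $\Omega$.

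For $\beta\in\Omega$, let $\mu_\beta$ be the distribution on $\{b=\beta\}$ with density $\varphi(\beta,\cdot)/p(\beta)$. It is a point mass if $D=d$. Each $\mu_\beta$ is log-concave and so has all moments, and $\mu=\int\mu_\beta\,p(\beta)\,d\beta$. We set

$$\ell(\beta)=\log\frac{\sup p}{p(\beta)},\qquad g(\beta)=\int f\,d\mu_\beta,$$

where $f$ will be clear from the context. Products such as $pg$ are taken to be zero outside $\Omega$.

The Poincaré inequality implies exponential concentration (Gromov and Milman, 1983). If $f$ is 1-Lipschitz with median zero, then

$$\mu(|f|>s)\le C\exp(-cs/\sigma)\qquad\text{for all }s\ge0.\tag{S1}$$

**Lemma 1.** *If a probability distribution $\nu$ satisfies $\nu\le\exp(M)\,\mu$, then $\mathrm{Wass}_2(\nu,\mu)\le C\sigma(1+M)$.*

*Proof:* Let $\psi_0$ be bounded and Lipschitz with $\int\psi_0\,d\mu=0$, and define

$$\psi_t(x)=\inf_{x'}\Big\{\psi_0(x')+\frac{|x-x'|^2}{2t}\Big\}.$$

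By Kantorovich duality, $\frac12\mathrm{Wass}_2^2(\nu,\mu)$ is the supremum of $\int\psi_1\,d\nu$ over such $\psi_0$. We use the standard properties of this Hopf–Lax formula (Evans, 2010, Section 3.3). The function $\psi$ is Lipschitz in $(t,x)$ and non-increasing in $t$. It satisfies $\partial_t\psi=-\frac12|\nabla\psi|^2$ almost everywhere, and $\psi_1(x)=\inf_{x'}\{\psi_{1/2}(x')+|x-x'|^2\}$.

Let $m$ be a $\mu$-median of $\psi_{1/2}$. We claim that $m\le8\sigma^2$. Suppose $m>0$, and put $u(t)=m-\int\psi_t\,d\mu\ge m$. For $t\le1/2$ we have $\mu(\psi_t\ge m)\ge1/2$, so $\mathrm{Var}_\mu\psi_t\ge u(t)^2/2$. Hence, for almost every such $t$,

$$u'(t)=\frac12\int|\nabla\psi_t|^2d\mu\ge\frac{u(t)^2}{4\sigma^2}.$$

Integrating $u'/u^2$ over $[0,1/2]$ gives $1/m\ge1/(8\sigma^2)$, as claimed.

Let $A=\{\psi_{1/2}\le m\}$. Then $\psi_1\le8\sigma^2+\mathrm{dist}(\cdot,A)^2$. The function $\mathrm{dist}(\cdot,A)$ has $\mu$-median zero, so (S1) gives

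$$\nu\big(\mathrm{dist}(\cdot,A)>s\big)\le\min\{1,\,C\exp(M-cs/\sigma)\}.$$

Integrating against $2s\,ds$ yields $\int\psi_1\,d\nu\le C\sigma^2(1+M)^2$. □

The next lemma collects two standard facts, which we prove for completeness.

**Lemma 2.** *We have $\|\ell(B)\|_{L^2}\le Cd$, and $\ell(z)\le6d$ whenever $|z|\le1/4$.*

*Proof:* Log-concavity gives $\sqrt{p(z)p(\beta)}\le p((z+\beta)/2)$. Integrating in $\beta$ and taking the supremum over $z$, we get $\mathbb E\exp(\ell(B)/2)\le2^d$. By Markov's inequality, $P(\ell(B)>2d\log2+s)\le\exp(-s/2)$, which proves the first claim.

Markov's inequality also shows that the convex set $A=\{\ell\le6d\}$ satisfies $P(B\notin A)\le(2\exp(-3))^d<0.1$. Suppose that some $z$ with $|z|\le1/4$ lies outside $A$. By separation, there is a unit vector $\theta$ with $\langle\theta,\cdot\rangle\le1/4$ on $A$.

A log-concave variable with mean zero and variance one is non-negative with probability at least $\exp(-1)$, and its density is at most one (Lovász and Vempala, 2007, Lemmas 5.4 and 5.5). Therefore

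$$P(B\notin A)\ge P(\langle\theta,B\rangle>1/4)\ge\exp(-1)-1/4>0.11,$$

a contradiction. □

### A.2 Conditional Distributions Given The Score

We first apply McCann's argument to two parallel fibres. This step does not use the standardisation of $b$.

**Lemma 3.** *Let $\beta_0,\beta_1\in\Omega$, $\lambda\in(0,1)$ and $\beta_\lambda=(1-\lambda)\beta_0+\lambda\beta_1$. Let $(X_0,X_1)$ be the $\mathrm{Wass}_2$-optimal coupling of $\mu_{\beta_0}$ and $\mu_{\beta_1}$. The distribution $\nu$ of $X_\lambda=(1-\lambda)X_0+\lambda X_1$ has a density $\rho_\lambda$ on $\{b=\beta_\lambda\}$, and almost surely*

$$p(\beta_0)^{1-\lambda}p(\beta_1)^\lambda\,\rho_\lambda(X_\lambda)\le\varphi(X_0)^{1-\lambda}\varphi(X_1)^\lambda.\tag{S2}$$

*Consequently, as measures,*

$$p(\beta_0)^{1-\lambda}p(\beta_1)^\lambda\,\nu\le p(\beta_\lambda)\,\mu_{\beta_\lambda}.\tag{S3}$$

*Proof:* If $D=d$, the fibres are points and (S2) is an equality with $\rho_\lambda=1$.

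Otherwise, the squared distance between points of the two fibres is $|y_0-y_1|^2$ plus a constant. By Brenier's theorem, the optimal coupling is $y_1=\nabla\psi(y_0)$ for a convex function $\psi$. Let $J\succeq0$ be the Alexandrov Hessian of $\psi$ at $y_0$, and let $\rho_0,\rho_1$ be the densities of $\mu_{\beta_0},\mu_{\beta_1}$. By McCann (1997, Proposition 1.3 and Theorem 4.4), $\nu$ has a density and, almost surely,

$$\rho_0(X_0)=\rho_1(X_1)\det J=\rho_\lambda(X_\lambda)\det\big((1-\lambda)I+\lambda J\big).$$

Since $\det((1-\lambda)I+\lambda J)\ge(\det J)^\lambda$, we get $\rho_\lambda(X_\lambda)\le\rho_0(X_0)^{1-\lambda}\rho_1(X_1)^\lambda$, which is (S2).

By log-concavity, the right side of (S2) is at most $\varphi(X_\lambda)$. This gives (S3). □

Lemma 1 cannot be applied to $\mu_z$, which is singular with respect to $\mu$. We therefore move $\mu_z$ a quarter of the way towards every other fibre and average. The resulting distribution has a bounded density with respect to $\mu$, and the cost of the move can be absorbed.

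**Lemma 4.** *For every $z\in\Omega$, $\mathrm{Wass}_2(\mu_z,\mu)\le C\sigma(d+\ell(z))$.*

*Proof:* Write $\Delta(z)=\mathrm{Wass}_2(\mu_z,\mu)$ and $\bar\Delta=\|\Delta(B)\|_{L^2}$. Both are finite, with $\bar\Delta^2\le4\mathbb E|X|^2$.

Fix $z$. For $\beta\in\Omega$, let $\nu_\beta$ be the distribution of Lemma 3 with $(\beta_0,\beta_1,\lambda)=(z,\beta,1/4)$. The optimal couplings depend measurably on $\beta$ (Villani, 2009, Corollary 5.22), so we can set $\bar\nu=\int\nu_\beta\,p(\beta)\,d\beta$. With $\gamma=(3z+\beta)/4$, (S3) gives

$$p(\beta)\nu_\beta\le\Big(\frac{p(\beta)}{p(z)}\Big)^{3/4}p(\gamma)\mu_\gamma\le\exp(\ell(z))\,p(\gamma)\mu_\gamma.$$

Integrating in $\beta$ shows that $\bar\nu\le4^d\exp(\ell(z))\,\mu$. By Lemma 1,

$$\mathrm{Wass}_2(\bar\nu,\mu)\le C\sigma(d+\ell(z)).$$

Mixing the couplings $(X_0,X_{1/4})$ over $\beta$ gives a coupling of $\mu_z$ and $\bar\nu$. Hence

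$$\mathrm{Wass}_2(\mu_z,\bar\nu)\le\tfrac14\big\|\mathrm{Wass}_2(\mu_z,\mu_B)\big\|_{L^2}\le\tfrac14\Delta(z)+\tfrac14\bar\Delta.$$

By the triangle inequality,

$$\tfrac34\Delta(z)\le\tfrac14\bar\Delta+C\sigma(d+\ell(z)).\tag{S4}$$

Taking the $L^2$ norm over $z\sim p$ and using Lemma 2, we obtain $\frac12\bar\Delta\le C\sigma d$. Substituting this into (S4) completes the proof. □

### A.3 Bounds For Log-Concave Covariates

The next lemma controls $p$ and $pg$ on a whole ball through their values at two dilates of its centre.

**Lemma 5.** *Let $0<\epsilon\le1/16$, $\eta=8\epsilon$, $\kappa=\exp(-6d\eta)$ and $\beta^\pm=(1\pm\eta)\beta$. For every 1-Lipschitz $f\ge0$, there is a measurable function $0\le\underline g\le g$ on $\Omega$ such that*

$$\int p\,(g-\underline g)\le C\sigma d\epsilon\;\mu(f>0)^{1/2}\tag{S5}$$

*and, for all $\beta,\beta'\in\mathbb R^d$ with $|\beta-\beta'|\le\epsilon$,*

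$$\kappa\,p(\beta^+)\le p(\beta')\le\kappa^{-1}p(\beta^-),\qquad (pg)(\beta')\ge\kappa\,(p\underline g)(\beta^+).\tag{S6}$$

*Proof:* Let $\gamma\in\Omega$, $|z|\le1/4$ and $0<\lambda\le\eta$. Lemmas 2 and 4 give a universal $C_0$ such that

$$p(\gamma)^{1-\lambda}p(z)^\lambda\ge\kappa\,p(\gamma),\qquad \mathrm{Wass}_2(\mu_\gamma,\mu_z)\le C_0\sigma(d+\ell(\gamma)).\tag{S7}$$

Define

$$\underline g(\gamma)=\Big(g(\gamma)-C_0\sigma\eta\,(d+\ell(\gamma))\,\mu_\gamma(f>0)^{1/2}\Big)_+.$$

Then (S5) follows from the Cauchy–Schwarz inequality and Lemma 2.

For the upper bound in (S6), write $\beta^-=(1-\eta)\beta'+\eta z$ with $z=(1-\eta)(\beta-\beta')/\eta$. Then $|z|\le1/4$, so log-concavity and (S7) give $p(\beta^-)\ge\kappa p(\beta')$.

The lower bounds are trivial unless $\beta^+\in\Omega$. In that case, put $\lambda=\eta/(1+\eta)$ and $z=(\beta'-\beta)/\lambda$. Then $|z|\le1/4$ and $\beta'=(1-\lambda)\beta^++\lambda z$. Lemma 3, applied to $(\beta^+,z)$, and (S7) give

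$$p(\beta')\,\mu_{\beta'}\ge\kappa\,p(\beta^+)\,\nu.$$

Comparing total masses yields $p(\beta')\ge\kappa p(\beta^+)$. Since $f$ is non-negative and 1-Lipschitz,

$$f(X_\lambda)\ge f(X_0)-\lambda|X_0-X_1|\,\mathbf 1\{f(X_0)>0\}.$$

Taking expectations and using Cauchy–Schwarz, (S7) and $f\ge0$, we get $\int f\,d\nu\ge\underline g(\beta^+)$. This proves the last inequality in (S6). □

We now bound the oscillation of $g$. To sum over the tail of an unbounded function later, we need the bound to improve when $f$ is rarely positive. Taking a square root achieves this.

**Lemma 6.** *Assume $\sigma=1$. Let $f$ be 1-Lipschitz with values in $[0,1]$, and let $\delta=\mu(f>0)$. For every $\epsilon>0$, there is a measurable $R_f\ge0$ on $\Omega$ such that $\int pR_f\le Cd\epsilon\,\delta^{1/4}$ and*

$$g(\beta)-g(\beta')\le R_f(\beta)\qquad\text{for all }\beta,\beta'\in\Omega\text{ with }|\beta-\beta'|\le\epsilon.$$

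*Proof:* If $\epsilon>1/16$ or $\delta=0$, take $R_f=g$, for which $\int pR_f\le\delta$. Otherwise, use the notation of Lemma 5 and set

$$G=(g+\sqrt\delta)^{1/2},\qquad \underline G=(\underline g+\sqrt\delta)^{1/2}.$$

Suppose $\beta^+\in\Omega$. By (S6) and the log-concavity inequality $p(\beta^-)p(\beta^+)\le p(\beta)^2$,

$$G(\beta')^2\ge\kappa\frac{p(\beta^+)}{p(\beta')}\underline G(\beta^+)^2\ge\kappa^2\frac{p(\beta^+)}{p(\beta^-)}\underline G(\beta^+)^2\ge\kappa^2\frac{p(\beta^+)^2}{p(\beta)^2}\underline G(\beta^+)^2.$$

Therefore

$$G(\beta)-G(\beta')\le R(\beta):=G(\beta)-\kappa\,\frac{(p\underline G)(\beta^+)}{p(\beta)}.$$

This also holds if $\beta^+\notin\Omega$, where $R(\beta)=G(\beta)$. Taking $\beta'=\beta$ shows that $R\ge0$.

We have $1-7d\eta\le\kappa(1+\eta)^{-d}\le1$ and $G-\underline G\le(g-\underline g)/(2\delta^{1/4})$. Jensen's inequality gives $\int pG\le(\delta+\sqrt\delta)^{1/2}$. By a change of variables and (S5),

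$$\begin{aligned}\int pR&=\int pG-\kappa(1+\eta)^{-d}\int p\underline G\\&\le7d\eta\,(\delta+\sqrt\delta)^{1/2}+\frac1{2\delta^{1/4}}\int p\,(g-\underline g)\le Cd\epsilon\,\delta^{1/4}.\end{aligned}$$

Finally, $g(\beta)-g(\beta')=G(\beta)^2-G(\beta')^2$ and $G\le\sqrt2$, so we may take $R_f=2\sqrt2R$. □

The following statement implies both Proposition 1 and Proposition 6.

**Lemma 7.** *Let $\Gamma$ be a finite measure on $\Omega\times\Omega$ whose marginals have densities at most $\Lambda_-p$ and $\Lambda_+p$, in either order, where $0<\Lambda_-\le\Lambda_+$. Let $r=\|\beta-\beta'\|_{L^q(\Gamma)}$. For every 1-Lipschitz $f$,*

$$\int|g(\beta)-g(\beta')|\,d\Gamma\le C\sigma\Big(1+\log\frac{\Lambda_+}{\Lambda_-}\Big)(\Lambda_-d\,r)^\alpha.$$

*Proof:* Rescaling $X$ leaves $B$ unchanged, so we may assume $\sigma=1$. We may also assume that $0<r<\infty$ and that the marginal of $\beta$ has the bound $\Lambda_-$.

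First let $f$ take values in $[0,1]$, with $\delta=\mu(f>0)>0$. If $|\beta-\beta'|\le\epsilon$, Lemma 6 gives both

$$|g(\beta)-g(\beta')|\le R_f(\beta)+R_f(\beta')\quad\text{and}\quad|g(\beta)-g(\beta')|\le R_f(\beta)+R_{1-f}(\beta).$$

Such pairs therefore contribute at most $CA\epsilon$ to the integral, where $A=d\min\{\Lambda_-,\Lambda_+\delta^{1/4}\}$.

For $q<\infty$, the other pairs contribute at most $(r/\epsilon)^q$ by Markov's inequality, and we choose $\epsilon=r^\alpha A^{\alpha-1}$. For $q=\infty$, we choose $\epsilon=r$ and the other pairs have measure zero. In both cases,

$$\int|g(\beta)-g(\beta')|\,d\Gamma\le C(Ar)^\alpha\le C(\Lambda_-d\,r)^\alpha\min\Big\{1,\frac{\Lambda_+}{\Lambda_-}\delta^{1/4}\Big\}^{1/2},\tag{S8}$$

where we used $\alpha\ge1/2$. If $\delta=0$, the left side vanishes.

Now let $f$ be any 1-Lipschitz function, and subtract its median. Then $f=\sum_{k\ge0}(f_k^+-f_k^-)$, where

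$$f_k^\pm=\min\{1,(\pm f-k)_+\}.$$

These functions are 1-Lipschitz with values in $[0,1]$, and $\mu(f_k^\pm>0)\le C\exp(-ck)$ by (S1). We apply (S8) to each of them and sum, using

$$\sum_{k\ge0}\min\Big\{1,\,C\frac{\Lambda_+}{\Lambda_-}\exp(-ck)\Big\}^{1/2}\le C\Big(1+\log\frac{\Lambda_+}{\Lambda_-}\Big).\qquad\square$$

**Proof of Proposition 1.** A $b$-weighting satisfies $\int f\,dQ_t=\int g\,dQ_t^b$. Apply Lemma 7 to a $\mathrm{Wass}_q$-optimal coupling $\Gamma$ of $Q_1^b$ and $Q_0^b$, and take the supremum over 1-Lipschitz $f$. □

**Proof of Corollary 1.1.** Apply Proposition 1 with $\Lambda_-=1/(1-\pi_*)\in[1,2]$ and $\Lambda_+=1/\pi_*\ge2$, and then use (2). □

### A.4 Optimality

**Proof of Proposition 2.** Set

$$\tau=(\Lambda_-dr)^\alpha\le1,\qquad L=1+\frac12\log\frac{\Lambda_+}{\Lambda_-},\qquad \epsilon=\frac{\tau}{3\Lambda_-d},\qquad \delta=\frac\epsilon L,\qquad m=\frac\tau{40}.$$

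Note that $d\delta\le d\epsilon\le1/6$.

*Covariates.* Let $E_0,\dots,E_d$ be independent standard exponential variables. Define

$$\xi=\frac{E_0}{1-d\delta},\qquad V_i=E_i-\delta\xi\quad(1\le i\le d),\qquad X=(V,\xi).$$

The vector $(E_0,\dots,E_d)$ is log-concave, with identity covariance and Poincaré constant $4$. The linear map that sends it to $X$ has singular values in $[5/6,7/5]$. Hence $X$ is log-concave, $\sigma\le3$ and $\Sigma\succeq I/2$.

Let $B$ be the standardisation of $V$. Since $\mathrm{Cov}(V)\succeq I$, standardising does not increase distances.

The density of $X$ at $(v,s)$ is

$$(1-d\delta)\exp\Big(-s-\sum_iv_i\Big)\,\mathbf 1\{s\ge u(v)\},\qquad u(v)=\max\Big\{0,\max_i\frac{-v_i}\delta\Big\}.$$

Thus $\mathbb E[\xi|V]=1+u(V)$, and $V$ has density $(1-d\delta)\exp(-u(v)-\sum_iv_i)$.

*Two nearby sets.* Let $S_0$ be the set of $v$ with one coordinate in $[0,\epsilon]$ and all others above $\epsilon$. Let $S_1$ be the set of $v$ with one coordinate in $[-2\epsilon,-\epsilon]$ and all others above $\epsilon$. Then $u=0$ on $S_0$ and $u\ge L$ on $S_1$.

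We have $(1-d\delta)\exp(-d\epsilon)\ge0.7$ and $L\le\exp(L-1)$. It follows that

$$P(V\in S_0)\ge0.7\,d\epsilon\ge\frac{\tau}{20\Lambda_-}$$

and

$$P(V\in S_1)\ge0.7\,d\int_\epsilon^{2\epsilon}\exp(-s/\delta)\,ds\ge0.44\,d\epsilon\,\exp(1-2L)\ge\frac{\tau}{20\Lambda_+}.$$

Conditionally on either set, the index of the exceptional coordinate is uniform. Given that index, the coordinates are independent, and each of the others is $\epsilon$ plus a standard exponential variable. The two conditional distributions can therefore be coupled so that only the exceptional coordinate differs, by at most $3\epsilon$.

*Weights.* Let $\phi_t=m\mathbf 1_{S_t}/P(V\in S_t)$, so that $\phi_1\le\Lambda_+/2$ and $\phi_0\le\Lambda_-/2$. Consider any two weightings whose weights, as functions of $V$, satisfy $h_1-h_0=\phi_1-\phi_0$. Leave their common mass in place, and move the remaining mass $m$ by the coupling above. This gives

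$$\mathrm{Wass}_q(Q_1^b,Q_0^b)\le3\epsilon\,m^{1/q}\le\frac{\tau^{1+1/q}}{\Lambda_-d}=r.$$

On the other hand,

$$\mathrm{MMD}(Q_1,Q_0)\ge\mathbb E\big[\xi\,(\phi_1-\phi_0)(V)\big]\ge mL\ge\frac\tau{80}\Big(1+\log\frac{\Lambda_+}{\Lambda_-}\Big).$$

For the first claim, take $h_t=1-m+\phi_t$. These weights obey the required bounds because $\Lambda_\pm\ge2$.

For the second claim, let $\phi=\phi_1-\phi_0\in[-1,1/(2\pi)]$, and define the treatment by

$$e=\pi+\pi(1-\pi)\,\phi(V).$$

Then $\pi^2\le e\le(1+\pi)/2$, $\mathbb Ee=\pi$, and $b$ is balancing. The weights of $P_1$ and $P_0$ are $1+(1-\pi)\phi$ and $1-\pi\phi$, whose difference is $\phi$. □

### A.5 Linear Bounds

**Proof of Proposition 3.** Here $p=\exp(-U)$ and $\Omega=\mathbb R^d$. Fix $\beta_0,\beta_1$ and take the coupling of Lemma 3 with $\lambda=1/2$. Write $v=X_0-X_1$ and $u=\beta_0-\beta_1=Wv$. The assumption on $V$ gives

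$$\sqrt{\varphi(X_0)\varphi(X_1)}\le\varphi(X_{1/2})\exp\big(-v^\top S^{-1}v/8\big).$$

Also, $\mathbb E[\varphi(X_{1/2})/\rho_{1/2}(X_{1/2})]\le p(\beta_{1/2})$. Combining these with (S2), and then using the assumption on $U$, we get

$$\mathbb E\exp\big(v^\top S^{-1}v/8\big)\le\frac{p(\beta_{1/2})}{\sqrt{p(\beta_0)p(\beta_1)}}\le\exp\big(u^\top Hu/8\big).$$

By Jensen's inequality, $\mathbb E[v^\top S^{-1}v]\le u^\top Hu$.

Let $\zeta=v-W_S^+u$. Then $W\zeta=0$, so $\zeta^\top S^{-1}W_S^+u=0$ and

$$v^\top S^{-1}v=u^\top(WSW^\top)^{-1}u+\zeta^\top S^{-1}\zeta.$$

It follows that $\mathbb E|\zeta|^2\le\|S\|\,\|H-(WSW^\top)^{-1}\|\,|u|^2$. For any 1-Lipschitz $f$,

$$|g(\beta_0)-g(\beta_1)|\le\mathbb E|v|\le\|W_S^+\|\,|u|+(\mathbb E|\zeta|^2)^{1/2}.$$

Thus $g$ is Lipschitz with the stated constant. The result follows from $\int f\,dQ_t=\int g\,dQ_t^b$. □

### A.6 Deeper Layers And Mixtures

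**Proof of Proposition 4.** Rescaling $X$ while keeping the values of the score, we may assume $M=1$. Write $K=K_1$ and $r=\mathrm{Wass}_q(Q_1^b,Q_0^b)$. If $r=0$, then $Q_1=Q_0$, so we assume $0<r<\infty$.

Fix $\epsilon>0$ and a 1-Lipschitz $f$ with values in $[0,1]$. Let $p_j$ and $g_j$ be the score density and the conditional mean of $f$ under $\mu^j$. The corresponding functions under $\mu$ satisfy $p=\sum_ja_jp_j$ and $pg=\sum_ja_jp_jg_j$.

*Bounds for each component.* Call $j$ *wide* if $\epsilon/\rho_j\le1/(16d)$. The other components have total mass $a_{\rm n}\le16d\epsilon K$.

For wide $j$, standardise the score under $\mu^j$. Points within distance $\epsilon$ are mapped to points within distance $\epsilon/\rho_j$. Apply Lemma 5 with this radius to $f$ and to $1-f$, and return to the original coordinates. This gives non-negative functions $u_j,v_j,\bar p_j$ such that, whenever $|\beta-\beta'|\le\epsilon$,

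$$u_j(\beta)\le(p_jg_j)(\beta'),\qquad v_j(\beta)\le\big(p_j(1-g_j)\big)(\beta'),\qquad p_j(\beta')\le\bar p_j(\beta).\tag{S9}$$

With $\eta=8\epsilon/\rho_j\le1/(2d)$ and $\kappa=\exp(-6d\eta)$, they satisfy

$$\int(\bar p_j-u_j-v_j)\le\frac{1}{\kappa(1-\eta)^d}-\frac{\kappa}{(1+\eta)^d}+C\sigma_jd\eta\le Cd\epsilon\,\frac{1+\sigma_j}{\rho_j}.$$

*Summing over components.* Let $u,v,\bar p,p_*,F_*$ be the sums over wide $j$ of $u_j,v_j,\bar p_j,p_j,p_jg_j$, with weights $a_j$. Set $g_*=F_*/p_*$ where $0<p_*<\infty$, and $g_*=0$ elsewhere. Set $R=1-(u+v)/\bar p$ where $0<\bar p<\infty$, and $R=1$ elsewhere.

Suppose $0<\bar p(\beta)<\infty$ and $|\beta-\beta'|\le\epsilon$. Then (S9) gives

$$\frac{u(\beta)}{\bar p(\beta)}\le g_*(\beta')\le1-\frac{v(\beta)}{\bar p(\beta)}.$$

This includes the case $p_*(\beta')=0$, which forces $u(\beta)=v(\beta)=0$. Hence $|g_*(\beta)-g_*(\beta')|\le R(\beta)$ for all pairs within distance $\epsilon$.

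Since $p_*\le\bar p$ and $\bar p$ is integrable,

$$\int pR\le a_{\rm n}+\int(\bar p-u-v)\le Cd\epsilon K.$$

Moreover, $p|g-g_*|\le p-p_*$ almost everywhere, so $\int p|g-g_*|\le a_{\rm n}$.

Let $\Gamma$ be an optimal coupling of $Q_1^b$ and $Q_0^b$. Its marginals have densities at most $\Lambda_+p$, so

$$\Big|\int f\,d(Q_1-Q_0)\Big|\le C\Lambda_+dK\epsilon+\Gamma\big(|\beta-\beta'|>\epsilon\big).$$

Choosing $\epsilon$ as in Lemma 7, with $A=\Lambda_+dK$, proves the first bound.

*Unbounded functions.* Return to the original scale and suppose that $\mu$ is log-concave. Clip a 1-Lipschitz $f$ with median zero to $[-M/2,M/2]$. By (S1), this changes each $\int f\,dQ_t$ by at most $C\Lambda_+\sigma\exp(-cM/\sigma)$. For $M\ge\sigma$ we have $\tau_M\le\tau_\sigma$, so

$$\mathrm{Wass}(Q_1,Q_0)\le CM\tau_\sigma+C\Lambda_+\sigma\exp(-cM/\sigma).$$

Take $M$ to be a sufficiently large universal multiple of $\sigma\log(2+\Lambda_+/\tau_\sigma)$. □

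### A.7 Non-Balancing Scores And Finite Samples

**Proof of Proposition 5.** Let $\bar e(B)=\mathbb E[e(X)|B]$. Let $Q_1,Q_0$ be the $b$-weightings with weights $\bar e/\pi$ and $(1-\bar e)/(1-\pi)$. Then $Q_t^b=P_t^b$, and Proposition 1 bounds $\mathrm{Wass}(Q_1,Q_0)$ by the first term in the statement. It remains to bound, for 1-Lipschitz $f$,

$$I=\int f\,d(P_1-Q_1)-\int f\,d(P_0-Q_0).$$

Conditioning on $B$ in each integral gives $|I|\le\mathcal E$.

Alternatively, since $e(X)-\bar e(B)$ has mean zero,

$$I=\frac{\mathbb E\big[(f(X)-\mathbb Ef(X))\,(e(X)-\bar e(B))\big]}{\pi(1-\pi)}.$$

We have $\mathrm{Var}f(X)\le\sigma^2$ and $\|e(X)-\bar e(B)\|_{L^2}\le\|e(X)-\hat e(B)\|_{L^2}$. The Cauchy–Schwarz inequality then gives the other bound on $|I|$. □

**Proof of Proposition 6.** Let $f(x)=\mathbb E[Y(0)|X=x]$. Independence of the subjects, ignorability and the balancing property give $\mathbb E[Y_i(0)|\mathcal S]=g(B_i)$. Therefore

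$$\mathbb E\,\big|\mathbb E[\mathrm{Err}\mid\mathcal S]\big|\le\int|g(\beta)-g(\beta')|\,d\Gamma,\qquad \Gamma=\frac1N\,\mathbb E\sum_{i,j}w_{ij}\,\delta_{(B_i,B_j)},$$

where $\delta_{(B_i,B_j)}$ is a point mass. The constraints on the weights show that the marginals of $\Gamma$ have densities at most $p$ and $Kp$. Also, $\|\beta-\beta'\|_{L^q(\Gamma)}\le r_q$. Lemma 7 with $\Lambda_-=1$ and $\Lambda_+=K$ gives the result. □
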